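\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\odelta}{\overline{\delta}}
\newcommand{\fup}{\overline{f}}
\newcommand{\flo}{\underline{f}}
\newcommand{\pup}{p^{\uparrow}}
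\newcommand{\plo}{p^{\downarrow}}
\newcommand{\DelEnv}{\mathsf{DelEnvelope}}
\newcommand{\Phased}{\mathsf{PhasedGauss}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the Role of $\delta$ in User-Level Private Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a new mechanism for stochastic convex optimization (SCO) with user-level $(\eps,\delta)$-differential privacy. With $n$ users, $m$ items per user, and Lipschitz losses in $d$ dimensions, its excess risk is
\[
\frac{1}{\sqrt{nm}}+\frac{\sqrt d}{\eps n\sqrt m}+\frac{\sqrt{d\cdot\min\{d,\log(1/\delta)\}}}{\eps nm}
\]
up to a factor $O(\log^{2.5}(nm))$. This bound and the number of users it requires are optimal, up to logarithms of $nm$, for every $0\le\delta\le(nm)^{-4}$. Previous bounds multiply the middle term by at least $\sqrt{\log(1/\delta)}$. In particular, once $m\ge d$, pure privacy allows the same rate as approximate privacy, provided there are enough users to learn at all. The mechanism is not computationally efficient.

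The main idea is to make the output \emph{density} of a subsampled item-level algorithm stable under deletion of users. The analysis uses a bound on the Gaussian width of the set of minimizers of nearby empirical losses, which may have other uses.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{DMNS06} limits what a computation can reveal about any one contributor. When a contributor supplies many records, one can protect either a single record (\emph{item-level} DP) or all of them together (\emph{user-level} DP). Either guarantee comes with a multiplicative parameter $\eps$ and an additive parameter $\delta$. The case $\delta=0$ is called \emph{pure} DP, and the case $\delta>0$ is called \emph{approximate} DP.

Stochastic convex optimization (SCO) is a standard problem on which to measure the cost of these guarantees. At the item level, the cost is well understood \citep{BST14,SU16,BFTT19,FKT20}. With $N$ items in $d$ dimensions, privacy adds about $\sqrt{d\log(1/\delta)}/(\eps N)$ to the excess risk, and this grows to $d/(\eps N)$ under pure DP.

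The user-level problem was studied for smooth losses by \citet{Levy21}, \citet{NME22} and \citet{BS23}. For $n$ users with $m$ items each, \citet{GKK23a} removed the smoothness assumption and obtained a privacy term $\frac{\sqrt d}{n\sqrt m}\cdot\mathrm{poly}(1/\eps,\log(nm/\delta))$. They asked for the tight dependence on $\eps$ and $\delta$. \citet{AL24} settled the dependence on $\eps$ with a polynomial-time algorithm. \citet{LLA24} then gave faster algorithms, and \citet{Lowy26} treated heavy-tailed gradients. All of these algorithms pay a factor of at least $\sqrt{\log(1/\delta)}$ on the term $\sqrt d/(\eps n\sqrt m)$, as the item-level rate would suggest. None covers pure DP, a gap pointed out by \citet{GKK23b}. In this paper, we show that this factor is unnecessary, and we determine the dependence on $\delta$ all the way down to $\delta=0$.

\subsection{Background}

A dataset is a tuple $\bx=(\bx_1,\dots,\bx_n)$, where user $i$ holds $\bx_i\in\cX^m$. For $S\subseteq[n]$, we write $\bx_{-S}$ for the data of the users outside $S$. Two datasets $\bx,\bx'$ are \emph{neighbors} if $\bx_{-\{i\}}=\bx'_{-\{i\}}$ for some $i$.

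\begin{definition}[User-Level DP]
A randomized algorithm $\cM$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\cM(\bx)\in E]\le e^\eps\Pr[\cM(\bx')\in E]+\delta$ for all neighbors $\bx,\bx'$ and all measurable sets $E$.
\end{definition}

We always take $\eps\in(0,1]$ and $\delta\in[0,1/2]$. Logarithms are natural, norms are Euclidean, and
\[
N:=nm,\qquad \Lambda:=\log(2N),\qquad d_\delta:=\min\{d,\log(1/\delta)\},
\]
with $\log(1/0)=\infty$. The notations $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

\paragraph{Convex Optimization.}
Let $\cK\subseteq\R^d$ be closed and convex with diameter $R$. A loss $\ell:\cK\times\cX\to\R$ is always assumed convex and $G$-Lipschitz in its first argument, with subgradients $\nabla\ell(\theta;x)$ of norm at most $G$. It is \emph{$\mu$-strongly convex} if every $\ell(\cdot;x)-\frac\mu2\|\cdot\|^2$ is convex. We write $\cL(\theta;\bz)$ for the average loss on a tuple $\bz$ of items, and $\cL(\theta;\cD):=\E_{x\sim\cD}\,\ell(\theta;x)$. The \emph{excess risk} of an algorithm with output $\htheta$ is $\E\,\cL(\htheta;\cD)-\min_{\theta\in\cK}\cL(\theta;\cD)$, where all items are drawn i.i.d.\ from $\cD$. Privacy is required for all datasets.

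\subsection{Our Results}

We show that the optimal rate is, up to powers of $\Lambda$,
\[
\alpha^*:=\frac{1}{\sqrt{nm}}+\frac{\sqrt d}{\eps n\sqrt m}+\frac{\sqrt{d\,d_\delta}}{\eps nm}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $L:=\min\{\log(nm/\delta),\,d\Lambda\}$, suppose that $n\ge CL/\eps$, and put
\[
\alpha:=\frac1{\sqrt{nm}}+\frac{\sqrt{(d+L)\Lambda}}{\eps n\sqrt m}+\frac{\Lambda\sqrt{d(L+\Lambda^3)}}{\eps nm}
\;=\;O(\Lambda^{2.5}\alpha^*).
\]
For every convex $G$-Lipschitz loss, there is an $(\eps,\delta)$-DP mechanism whose excess risk is $O(RG\alpha)$ for every $\cD$. If the loss is also $\mu$-strongly convex, there is one with excess risk $O(G^2\alpha^2/\mu)$.
\end{theorem}

\paragraph{Approximate DP.}
The only term of $\alpha^*$ that involves $\delta$ is the cost of \emph{item-level} privacy for $nm$ items. It decays as $1/m$ rather than $1/\sqrt m$, so $\delta$ has no effect on $\alpha^*$ once $m\ge\log(1/\delta)$. Up to powers of $\Lambda$, we improve the best previous privacy term by a factor of $\sqrt{\min\{m,d,\log(1/\delta)\}}$; see Table~\ref{tab:summary}.

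When $\delta$ is inverse polynomial in $nm$, only logarithms are at stake. In that case we save a factor $\sqrt\Lambda$ in the privacy term of \citet{AL24} if $d\ge\Lambda$ and $m\ge\Lambda^4$, while their bound can be better for smaller $m$.

\paragraph{Pure DP.}
To our knowledge, Theorem~\ref{thm:main} gives the first near-optimal rate for $\delta=0$. Converting the earlier bounds to pure DP gives a privacy term no better than $d/(\eps n\sqrt m)$. For example, let $\eps=1$, $m\ge d$ and $n\approx d$, ignoring logarithms. The converted bound is $1/\sqrt m$, which a single user could achieve alone. Our bound is the non-private rate $1/\sqrt{nm}$, which is smaller by a factor $\sqrt d$.

\paragraph{Tightness of our Risk Bounds.}
All three terms are necessary, and so is the requirement on $n$, up to a factor $O(\Lambda)$.

\begin{theorem}\label{thm:lb}
Let $0\le\delta\le(nm)^{-4}$, and let $\cK=\cX$ be the unit ball of $\R^d$. Put $\alpha_0:=1$ if $n\le d_\delta/(16\eps)$, and $\alpha_0:=\min\{1,\alpha^*\}$ otherwise. Every $(\eps,\delta)$-DP algorithm has worst-case excess risk $\Omega(\alpha_0)$ for the loss $-\langle\theta,x\rangle$, and $\Omega(\alpha_0^2)$ for the loss $\frac12\|\theta-x\|^2$.
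\end{theorem}

Rescaling gives the corresponding bounds for general $R,G$ and for general $G,\mu$. The proof, in Appendix~\ref{app:lb}, assembles known fingerprinting arguments; our contribution is the upper bound. Applied to the squared loss, the two theorems also give the rate of user-level mean estimation in the Euclidean ball.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|c|c|}
\hline
& Previous Work & Our Results (tight) & Users Needed (tight)\\
\hline
$\delta\ge e^{-d}$ & $\dfrac{\sqrt{d\log(1/\delta)}}{\eps n\sqrt m}$ & $\dfrac{\sqrt d}{\eps n\sqrt m}+\dfrac{\sqrt{d\log(1/\delta)}}{\eps nm}$ & $\dfrac{\log(1/\delta)}{\eps}$\\[4pt]
\hline
$0\le\delta<e^{-d}$ & $\dfrac{d}{\eps n\sqrt m}$ & $\dfrac{\sqrt d}{\eps n\sqrt m}+\dfrac{d}{\eps nm}$ & $\dfrac d\eps$\\[4pt]
\hline
\end{tabular}
\caption{The term added to $1/\sqrt{nm}$ by user-level privacy, for $R=G=1$ and $\delta\le(nm)^{-4}$. The last two columns omit only powers of $\log(nm)$. The previous bound in the first row is the one stated, up to further logarithms, by \citet{LLA24}. The one in the second row is what it would give under the conversion in Section~\ref{sec:together}.}
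\label{tab:summary}
\end{table}

\section{Technical Overview}

For a typical user, the average gradient is within about $1/\sqrt m$ of the population gradient. Earlier algorithms enforce a sensitivity bound of this order and add Gaussian noise. The factor $\sqrt{\log(1/\delta)}$ then pays for the rare outputs at which the noise is aligned with some user's contribution. We use less noise, and repair the output density at those outputs.

\paragraph{Envelopes of Densities.}
Suppose that for each small set $S$ of deleted users, we have a candidate output density $p_S$. Taking a weighted pointwise minimum over deletions, followed by a weighted pointwise maximum, gives a function that changes by a factor $e^{O(\eps)}$ between neighbors, apart from a boundary term that can be tested privately. Sampling from this function is private for \emph{any} family $p_S$ (Section~\ref{sec:env}). It is accurate if, at most outputs, deleting any $k$ users changes the density by a factor $e^{O(\eps k)}$.

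\paragraph{Subsampling Controls Groups of Users.}
The Gaussian mechanism lacks this last property. If the gradients lie on a line, then $k$ users can push the mean in the same direction, and the log-density changes quadratically in $k$. We therefore run the item-level algorithm on a random subsample of the items, which adds randomness exactly in the directions where the data vary. An entropy argument shows that few items then have a large influence on the density at any given output (Section~\ref{sec:transfer}). As in Bernstein's inequality, two conditions result. The variance condition gives the term $\sqrt d/(\eps n\sqrt m)$, and the condition on the largest influence gives the term $\sqrt{d\,d_\delta}/(\eps nm)$.

\paragraph{Gaussian Width of Minimizers.}
This argument needs the item-level density at a typical output to be stable under all small changes of the subsample simultaneously, which is more than approximate DP provides. However, replacement items come from a fixed pool of only $N$ items. We show that the regularized minimizers reachable by $j$ replacements have Gaussian width only $O(\Lambda^{3/2})$ times the usual bound on their radius, in any dimension (Section~\ref{sec:width}).

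\paragraph{Comparison to Previous Work.}
Our test follows the deletion-based version of propose-test-release \citep{DL09} used by \citet{KL21} and \citet{GKK23a}; see also \citet{LRSS25}. From \citet{GKK23a} we also take the device of fixing the items and assigning them to users at random. Lipschitz extension of log-densities was used by \citet{BCSZ18}, and \citet{Fit26} recently used envelopes for pure-DP query release. Concentration of the log-density at a fixed output appears in \citet{CLNRW16} and in the item-to-user transformation of \citet{GKK23b}, which loses factors of $1/\eps$ and $\log(1/\delta)$. Our entropy step is that of \citet{IMR14}, and \citet{Blanc23} exploits subsampling in a related way for adaptive data analysis. The width bound combines Maurey's sampling argument with variance reduction by conditioning \citep[as in][]{RT12}. For linear queries, the benefit of a small universe goes back to \citet{HT10}. Finally, rates that split into a Gaussian term and an item-level term were found for heavy-tailed data by \citet{AKM24} and \citet{Lowy26}. There the split comes from the tails, whereas here it comes from $\delta$.

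\section{An Envelope Mechanism for Output Densities}\label{sec:env}

In this section and the next, $\delta>0$ and
\begin{equation}\label{eq:params}
\gamma:=\frac{\eps}{15},\qquad \odelta:=\frac{\delta}{10N},\qquad
\kappa_0:=\Big\lceil\frac{\log(1/\odelta)}{\gamma}\Big\rceil,\qquad
\kappa:=2\kappa_0+1,\qquad \Gamma:=\gamma\kappa .
\end{equation}
Thus $e^{-\Gamma}\le\odelta^{\,2}$ and $\Lambda\le\Gamma=\Theta(\log(N/\delta))$. We assume that $n\ge4\kappa$.

A \emph{deletion family} assigns to each dataset $\bx$ and each $S\subseteq[n]$ with $|S|\le2\kappa$ a nonnegative integrable function $p_S$ on a Euclidean output space $\cO$. The function $p_S$ may depend on $\bx$ only through $\bx_{-S}$, and it need not integrate to one. Define, pointwise,
\[
\plo:=\min_{|S|\le2\kappa}e^{\gamma|S|}p_S,\qquad\qquad \pup:=\max_{|S|\le2\kappa}e^{-\gamma|S|}p_S .
\]

\begin{theorem}\label{thm:env}
For every deletion family, $\DelEnv$ (Algorithm~\ref{alg:env}) is $(\eps,\delta)$-DP. On any dataset with $\int\plo\ge1/4$ and $\int\pup\le e^\Gamma$, it outputs $\perp$ with probability at most $4e^{-\Gamma}$, and its output density on $\cO$ is at most $4\pup$.
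\end{theorem}

Call a set $S_0\subseteq[n]$ \emph{certified} if $|S_0|>2\kappa$, or if
\[
\int\max_{S\supseteq S_0,\ |S|\le2\kappa}p_S\;\le\; e^{3\Gamma}.
\]
Let $k^*(\bx)$ be the smallest size of a certified set.

\begin{algorithm}[ht]
\caption{$\DelEnv_{\eps,\delta}(\bx)$}\label{alg:env}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Dataset $\bx$, deletion family $(p_S)$
\STATE Sample $K\in\{0,\dots,2\kappa_0\}$ with $\Pr[K=k]\propto e^{-\gamma|k-\kappa_0|}$
\STATE \textbf{if} $k^*(\bx)>K$ \textbf{then return} $\perp$
\STATE $u_S\gets\min_{S'\supseteq S,\ |S'|\le2\kappa}\ e^{\gamma|S'|}p_{S'}$ for each $S$ with $|S|\le\kappa$
\STATE $q\gets\max_{|S|\le\kappa}\ e^{-7\gamma|S|}u_S$
\STATE Let $\nu_\bx$ be the measure with density $q$ on $\cO$ and an atom of mass $e^{-\Gamma}$ at $\perp$
\RETURN a sample from $Q_\bx:=\nu_\bx/Z_\bx$, where $Z_\bx$ is the total mass of $\nu_\bx$
\end{algorithmic}
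\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
\textbf{Privacy Analysis.}
Let $\bx,\bx'$ differ in user $i$. Supersets of certified sets are certified, and whether $S_0$ is certified depends only on $\bx_{-S_0}$. Adding $i$ to a certified set therefore shows that $|k^*(\bx)-k^*(\bx')|\le1$. Let $\phi,\phi'$ be the probabilities of passing the test on $\bx,\bx'$. Adjacent values of $K$ have probabilities within a factor $e^\gamma$, and each endpoint has probability at most $\odelta$. Hence
\begin{equation}\label{eq:test}
\phi\le e^\gamma\phi'+\odelta,\qquad\qquad 1-\phi\le e^\gamma(1-\phi')+\odelta .
\end{equation}

Suppose that $\phi>0$, so that $k^*(\bx)$ and $k^*(\bx')$ are both at most $\kappa$. We bound the terms in the definition of $q$, using superscripts for the dataset. If $|S|<\kappa$, then
\[
e^{-7\gamma|S|}u^\bx_S\le e^{-7\gamma|S|}u^\bx_{S\cup\{i\}}=e^{-7\gamma|S|}u^{\bx'}_{S\cup\{i\}}\le e^{7\gamma}q^{\bx'}.
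\]
For $|S|=\kappa$, fix a set $S_0$ of size at most $\kappa$ that is certified for $\bx$. Then $e^{-7\gamma|S|}u^\bx_S\le e^{-5\Gamma}p^\bx_{S\cup S_0}$. By certification, the maximum of these terms integrates to at most $e^{-2\Gamma}$. Thus, for every event $E\subseteq\cO\cup\{\perp\}$,
\[
\nu_\bx(E)\le e^{7\gamma}\nu_{\bx'}(E)+e^{-2\Gamma}.
\]
The same holds with $\bx$ and $\bx'$ exchanged. As $Z_\bx\ge e^{-\Gamma}$, this gives $Z_{\bx'}\le(e^{7\gamma}+e^{-\Gamma})Z_\bx$, and so
\begin{equation}\label{eq:Q}
Q_\bx(E)\le e^{7\gamma}(e^{7\gamma}+e^{-\Gamma})\,Q_{\bx'}(E)+e^{-\Gamma}\le e^{14\gamma}Q_{\bx'}(E)+3e^{-\Gamma}.
\end{equation}
The output on $\bx$ lies in $E$ with probability $\phi\,Q_\bx(E)+(1-\phi)\bm 1[\perp\in E]$. By \eqref{eq:test}, and by \eqref{eq:Q} when $\phi>0$, this is at most $e^{15\gamma}=e^\eps$ times the corresponding probability for $\bx'$, plus $2\odelta+4e^{-\Gamma}\le\delta$.

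\textbf{Accuracy Analysis.}
We have $\int\max_Sp_S\le e^{2\Gamma}\int\pup\le e^{3\Gamma}$. So the empty set is certified, and the test always passes. Moreover, $\plo=u_\emptyset\le q\le\pup$. Hence $Z_\bx\ge1/4$, and both claims follow.
\end{proof}

\section{From Item-Level Stability to User-Level DP}\label{sec:transfer}

Let $\cA$ be an algorithm that takes $s$ items, ignores their order, and has an output density on $\cO$. Given a \emph{pool} $\by\in\cX^N$ and a set $U\in\binom{[N]}s$, let $f(U)=f(U;o)$ be the density of $\cA(\by_U)$ at $o$. We usually suppress $o$, and all integrals are over $o$. Put $\dist(U,U'):=|U\setminus U'|$.

\begin{definition}[Pool Stability]\label{def:pool}
The algorithm $\cA$ is \emph{$(\eta,\Gamma,M)$-pool-stable} if the following hold for every pool $\by\in\cX^N$.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item For every $U$, the function $\fup(U):=\max_{U'}e^{-\eta\dist(U,U')/2}f(U')$ satisfies $\int\fup(U)\le1+1/N$.
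\item For every $U$, with probability at least $0.9$ over $o\sim\cA(\by_U)$, the pair $(U,o)$ is \emph{typical}, meaning that $f(U')\ge e^{-\eta\dist(U,U')}f(U)$ for all $U'$ with $\dist(U,U')\le10\Gamma/\eta$.
\item For uniformly random $U$, the mutual information between $U$ and $\cA(\by_U)$ is at most $M$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:transfer}
There is an absolute constant $c_0\in(0,1/8]$ such that the following holds. Let $\cA$ be $(\eta,\Gamma,M)$-pool-stable, with $\Gamma$ as in \eqref{eq:params}. Suppose that $n\ge4\kappa$, $s\le N/4$, $0<\eta\le1$, and
\begin{equation}\label{eq:cond}
s\eta\le\frac{c_0\,\eps nm}{\Lambda},\qquad\qquad s(M+\Gamma)\le\frac{c_0\,\eps^2n^2m}{\Lambda}.
\end{equation}
Then there is an $(\eps,\delta)$-DP mechanism $\cM$ such that, for every $\cD$ and every measurable $\Phi:\cO\cup\{\perp\}\to[0,1]$,
\[
\E_{\bx\sim\cD^{n\times m}}\,\Phi(\cM(\bx))\;\le\;88\,\E_{\bz\sim\cD^s}\,\Phi(\cA(\bz))+O(1/N).
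\]
\end{theorem}

For a function $g$ on $\binom{[N]}s$ and a set $W\subseteq[N]$, let $g[W]$ be the average of $g$ over the $s$-subsets of $W$. We write $g[N]$ when $W=[N]$. We call $g\ge0$ \emph{$\eta$-log-Lipschitz} if $g(U)\le e^{\eta\dist(U,U')}g(U')$ for all $U,U'$. This property is preserved by adding a positive constant and by taking the minimum with one. The next lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
Let $s\le N/4$, $0<\eta\le1$ and $H\ge\Lambda$. Let $g>0$ be $\eta$-log-Lipschitz with $\max g\le e^H\min g$. Obtain $W$ from $[N]$ by deleting a uniformly random set of $t\le N/2$ elements. For every real $r$ with $1\le|r|\le N/(32s\eta)$,
\[
\E\left(\frac{g[W]}{g[N]}\right)^{r}\le\exp\left(\frac{600\,r^2\,t\,sH}{N^2}\right).
\]
\end{lemma}

The lemma needs $g$ to have bounded range. For this reason, we average the densities of $\cA$ only after trimming their largest values.

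\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $H:=5\Gamma+10(M+1)$. View the items of $\bx$ as a pool, and let $W_S$ index the items held by users outside $S$. The mechanism $\cM$ is $\DelEnv$ with
\begin{equation}\label{eq:family}
p_S:=\sup_{\tau>0}\Big(\min\{f,\tau\}[W_S]-\tau e^{-H}\Big).
\end{equation}
This function depends only on $\bx_{-S}$, and $0\le p_S\le f[W_S]$. Privacy follows from Theorem~\ref{thm:env}.

For accuracy, generate $\bx$ by drawing a pool $\by\sim\cD^N$ and assigning its items to users by a uniformly random permutation $\pi$. Fix $\by$. Then $f$ and $\fup$ do not depend on $\pi$, and each $W_S$ is a uniformly random set of size $N-m|S|\ge N/2$. Put $a:=\fup[N]$. By (P1),
\begin{equation}\label{eq:a}
a\ge f[N]\qquad\text{and}\qquad\textstyle\int a\le1+1/N .
\end{equation}

Let $r:=8\Lambda/\gamma$. If $c_0$ is small enough, then \eqref{eq:cond} gives $2r\le N/(32s\eta)$ and $600\,r\,msH/N^2\le\gamma/16$. Let $g>0$ be any $\eta$-log-Lipschitz function with $\max g\le e^{H+h+1}\min g$, where $h\ge0$. For $|S|\le 2\kappa$ and $1\le|r'|\le2r$, Lemma~\ref{lem:conc} gives
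\begin{equation}\label{eq:moment}
\E_\pi\left(\frac{g[W_S]}{g[N]}\right)^{r'}
\le\exp\left(|r'|\,\frac{\gamma|S|}{8}\cdot\frac{H+h+1}{H}\right)
\le\exp\left(|r'|\,\frac{\gamma|S|+h}{4}\right),
\end{equation}
where we used $\gamma|S|\le2\Gamma\le2H$. We will also use
\begin{equation}\label{eq:union}
\sum_{S\ne\emptyset}e^{-r\gamma|S|/2}\le\sum_{k\ge1}\left(\frac{n}{(2N)^4}\right)^k\le\frac1{2N^3}.
\end{equation}
In the next two steps we fix an output $o$ with $a>0$. If $a=0$, then every $p_S$ vanishes at $o$.

\textbf{Upper Envelope.}
For integers $h\ge0$, let $g_h:=\min\{\fup,\,ae^{H+h}\}+a$. This function satisfies \eqref{eq:moment}, and $g_h[N]\le2a$. If $\tau\le ae^H$, the expression inside the supremum in \eqref{eq:family} is at most $g_0[W_S]\le g_0[W_S]^2/a$. If $ae^{H+h-1}<\tau\le ae^{H+h}$ with $h\ge1$, it is at most
\[
g_h[W_S]-ae^{h-1}\le\frac{g_h[W_S]^2}{4ae^{h-1}}\le\frac{g_h[W_S]^2}{ae^h}.
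\]
Hence $p_S\le\sum_{h\ge0}g_h[W_S]^2/(ae^h)$. Minkowski's inequality and \eqref{eq:moment} with $r'=2r$ give
\[
(\E_\pi\,p_S^r)^{1/r}\le\sum_{h\ge0}\frac{4a^2e^{(\gamma|S|+h)/2}}{ae^h}\le11\,a\,e^{\gamma|S|/2}.
\]
By Jensen's inequality and \eqref{eq:union},
\begin{equation}\label{eq:upper}
\E_\pi\,\pup\le\Big(\sum_Se^{-r\gamma|S|}\,\E_\pi\,p_S^r\Big)^{1/r}\le22\,a .
\end{equation}

\textbf{Lower Envelope.}
Let $\zeta:=e^{-5\Gamma}$ and $\tau:=\zeta ae^H$. Define the $\eta$-log-Lipschitz function
\[
\flo(U'):=\max_{U:\ (U,o)\text{ typical}}e^{-\eta\dist(U,U')}f(U),
\]
where an empty maximum is zero. The terms with $\dist(U,U')\le10\Gamma/\eta$ are at most $f(U')$ by typicality, and the others are at most $\zeta\fup(U')$. So $\flo\le f+\zeta\fup$. Put
\[
g^-:=\min\{\flo,\tau\}+\zeta a,\qquad\qquad g^+:=\min\{\zeta\fup,\tau\}+\zeta a .
\]
Then $\min\{f,\tau\}\ge g^--g^+$ and $\tau e^{-H}=\zeta a\le g^+$. It follows that $p_S\ge g^-[W_S]-2g^+[W_S]$.

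Both $g^-$ and $g^+$ satisfy \eqref{eq:moment} with $h=0$. Apply Markov's inequality, with $r'=-r$ and $r'=r$ respectively, and then \eqref{eq:union}. With probability at least $1-N^{-3}$ over $\pi$, every $S$ with $|S|\le2\kappa$ satisfies
\[
g^-[W_S]\ge e^{-\gamma|S|}g^-[N]\qquad\text{and}\qquad g^+[W_S]\le e^{\gamma|S|}g^+[N]\le2e^{\gamma|S|}\zeta a .
\]
Since $\gamma|S|\le2\Gamma$, on this event we have
\begin{equation}\label{eq:lower}
\plo\;\ge\;\psi:=\Big(\min\{\flo,\tau\}[N]-4e^{-\Gamma}a\Big)_+ .
\end{equation}

\textbf{Integrating over Outputs.}
Draw $U$ uniformly and $o\sim\cA(\by_U)$, and let $\iota:=\log(f(U)/f[N])$. By (P3), $\E\,\iota\le M$. The negative part of $\iota$ has mean at most $\E\,e^{-\iota}\le1$. So $\Pr[\iota>10(M+1)]\le0.1$. As $\tau=ae^{10(M+1)}$ and $a\ge f[N]$, we have $f(U)\le\tau$ with probability at least $0.9$. Also, $\flo(U)\ge f(U)$ for typical pairs. Therefore (P2) gives
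\[
\int\min\{\flo,\tau\}[N]\;\ge\;\Pr[(U,o)\text{ is typical and }f(U)\le\tau]\;\ge\;0.8,
\]
and $\int\psi\ge0.8-8e^{-\Gamma}\ge1/2$.

The function $\psi$ does not depend on $\pi$. The expected fraction of its mass on which \eqref{eq:lower} fails is at most $N^{-3}$. Hence $\int\plo\ge1/4$ except with probability $2N^{-3}$. By \eqref{eq:a} and \eqref{eq:upper}, $\int\pup\le e^\Gamma$ except with probability $44e^{-\Gamma}$. Theorem~\ref{thm:env}, \eqref{eq:upper} and \eqref{eq:a} now give
\[
\E[\Phi(\cM(\bx))\mid\by]\le4\int\Phi\cdot\E_\pi\,\pup+48e^{-\Gamma}+2N^{-3}\le88\int\Phi\cdot f[N]+O(1/N).
\]
Averaging over $\by$ completes the proof, because $\by_U\sim\cD^s$.
\end{proof}

\section{User-Level DP-SCO}\label{sec:sco}

It remains to find an accurate pool-stable algorithm. We use the localization method of \citet{FKT20} with ordinary Gaussian noise, running every phase on the same $s$ items (Algorithm~\ref{alg:phased}). Its output is the whole sequence of iterates. Its \emph{answer} is the projection of $\htheta_T$ onto $\cK$.

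\begin{algorithm}[ht]
\caption{$\Phased_{\rho,\lambda}(\ell;\bz)$}\label{alg:phased}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Items $\bz\in\cX^s$ with $s\le N$, loss $\ell$
\STATE $T\gets\lceil\Lambda\rceil$, \ $\htheta_0\gets$ a fixed point of $\cK$
\FOR{$i=1,\dots,T$}
\STATE $\lambda_i\gets8^{i-1}\lambda$, \ $\sigma_i\gets2^{i+1}G/(\lambda_is\rho)$
\STATE $\theta_i\gets\argmin_{\theta\in\cK}\ \cL(\theta;\bz)+\frac{\lambda_i}2\|\theta-\htheta_{i-1}\|^2$\\
(for a $\mu$-strongly convex loss, take $\lambda=\mu$ and omit the quadratic term when $i=1$)
\STATE $\htheta_i\gets\theta_i+\sigma_i\xi_i$, where $\xi_i\sim\mathcal N(0,I_d)$
\ENDFOR
\RETURN $(\htheta_1,\dots,\htheta_T)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:phased}
Let $\Gamma\ge\log(10N)$ and $0<\rho\le\eta/(120\sqrt{\Gamma+\Lambda^3})$. Then $\Phased_{\rho,\lambda}$ is $(\eta,\Gamma,s\rho^2)$-pool-stable. On $s$ i.i.d.\ items, its answer has excess risk at most
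\[
\frac{\lambda R^2}{2}+O\left(\frac{G^2}{\lambda}\Big(\frac1s+\frac{d}{s^2\rho^2}\Big)\right),
\]
and the first term is absent in the strongly convex case.
\end{theorem}

\subsection{Gaussian Width of Nearby Minimizers}\label{sec:width}

For a finite set $V\subseteq\R^d$, let $w(V):=\E\max_{v\in V}\langle\xi,v\rangle$, where $\xi\sim\mathcal N(0,I_d)$.

\begin{lemma}\label{lem:width}
Fix a pool $\by\in\cX^N$ and a convex quadratic $\omega$, possibly zero. Suppose that each function $F_U:=\cL(\cdot;\by_U)+\omega$ is $\lambda$-strongly convex, and let $\theta_U$ be its minimizer over $\cK$. Fix $U$ and $j\in[s]$, and put
\[
V:=\{\theta_{U'}-\theta_U:\dist(U,U')\le j\},\qquad\qquad\Delta:=\frac{2jG}{\lambda s}.
\]
Then $\max_{v\in V}\|v\|\le\Delta$ and $w(V)\le15\Lambda^{3/2}\Delta$.
\end{lemma}

\begin{proof}
The first claim is the usual stability bound \citep{SSSS09}. Strong convexity bounds $\lambda\|\theta_U-\theta_{U'}\|^2$ by $(F_{U'}-F_U)(\theta_U)-(F_{U'}-F_U)(\theta_{U'})$, and $F_{U'}-F_U$ is $\lambda\Delta$-Lipschitz.

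For the second claim, let $U'=U'(\xi)$ attain the maximum in $w(V)$, and put $\Theta:=\theta_{U'}$. Then $w(V)=\E\langle\xi,\Theta\rangle$. Fix for each $U'$ a list of $j$ pairs $(a_h,b_h)\in[N]^2$, padded with pairs of equal indices if necessary, such that
\[
F_{U'}-F_U=\frac1s\sum_{h=1}^j\big(\ell(\cdot;y_{a_h})-\ell(\cdot;y_{b_h})\big).
\]
Given $\xi$, let $Z_1,Z_2,\dots$ be independent uniform draws from this list. Define
\[
\Theta_t:=\E[\Theta\mid Z_1,\dots,Z_t]\in\cK,\qquad\qquad e_t:=\E\|\Theta-\Theta_t\|^2/\Delta^2 .
\]

We first show that $e_t\le1/(t+1)$. Write $Z_{t+1}=(a,b)$ and $D_t:=\frac js\big(\nabla\ell(\Theta_t;y_a)-\nabla\ell(\Theta_t;y_b)\big)$, so that $\|D_t\|\le\lambda\Delta$. Given $\xi,Z_1,\dots,Z_t$, the mean of $\nabla F_U(\Theta_t)+D_t$ is $\nabla F_{U'}(\Theta_t)$. Since $\Theta$ minimizes the $\lambda$-strongly convex function $F_{U'}$ over $\cK$,
\begin{align*}
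\lambda\Delta^2e_t
&\le\E\langle\nabla F_{U'}(\Theta_t),\,\Theta_t-\Theta\rangle
=\E\langle\nabla F_U(\Theta_t)+D_t,\,\Theta_t-\Theta\rangle\\
&=\E\langle D_t,\,\Theta_t-\Theta_{t+1}\rangle
\le\lambda\Delta^2\sqrt{e_t-e_{t+1}} .
\end{align*}
The second equality holds because $\nabla F_U(\Theta_t)$ is determined by $Z_1,\dots,Z_t$, and $D_t$ by $Z_1,\dots,Z_{t+1}$. The last step uses Cauchy--Schwarz and the orthogonality of martingale increments. Thus $0\le e_{t+1}\le e_t-e_t^2$. This gives $e_0\le1$, and $1/e_{t+1}\ge1/e_t+1$ whenever $e_{t+1}>0$, which proves the bound on $e_t$.

Next, every event $E$ of positive probability satisfies $\|\E[\xi\mid E]\|^2\le2\log(1/\Pr[E])$. Indeed, for $v=\E[\xi\mid E]$, Jensen's inequality gives $e^{\|v\|^2}\le\E[e^{\langle v,\xi\rangle}\mid E]\le e^{\|v\|^2/2}/\Pr[E]$. So a random vector $Y$ that takes at most $B$ values satisfies
\begin{equation}\label{eq:fewvalues}
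\E\langle\xi,Y\rangle=\E\langle\E[\xi\mid Y],Y\rangle\le\sqrt{2\log B\cdot\E\|Y\|^2}.
\end{equation}
Let $k:=\lceil\log_2j\rceil$ and write
\[
\Theta-\Theta_0=(\Theta_1-\Theta_0)+\sum_{i=0}^{k-1}(\Theta_{2^{i+1}}-\Theta_{2^i})+(\Theta-\Theta_{2^k}).
\]
The term in which $\Theta_t$ is subtracted has second moment at most $\Delta^2/(t+1)$. It takes at most $N^{4(t+1)}$ values, since each $Z_i$ takes at most $N^2$ values and $\Theta$ takes at most $N^{2j}$. By \eqref{eq:fewvalues}, each term contributes at most $\Delta\sqrt{8\log N}$ to $\E\langle\xi,\Theta\rangle$. There are $k+2\le5\Lambda$ terms, and the constant $\Theta_0$ contributes nothing.
\end{proof}

\subsection{Pool Stability and Accuracy of Localization}

We use two known inequalities. For a finite set $V\subseteq\R^d$ and $t\ge0$,
\begin{align}
\E\exp\Big(t\max_{v\in V}\langle\xi,v\rangle\Big)&\le\exp\Big(t\,w(V)+\tfrac{t^2}{2}\max_{v\in V}\|v\|^2\Big),\label{eq:gauss}\\
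\E\exp\Big(\max_{v\in V}\big(\langle\xi,v\rangle-\tfrac12\|v\|^2\big)\Big)&\le\exp\big(w(V)\big).\label{eq:wills}
\end{align}
The first is Gaussian concentration for Lipschitz functions. The second is the McMullen--Vitale bound on the Wills functional \citep{Vit96}.

\begin{proof}[Proof of Theorem~\ref{thm:phased}]
\textbf{Stability Analysis.}
Fix a pool and a set $U$, and run the algorithm on $\by_U$. Let $\theta_i(U')$ be the minimizer in phase $i$ for the items $\by_{U'}$, computed with the center $\htheta_{i-1}$ of this run. Put $v_i(U'):=(\theta_i(U')-\theta_i(U))/\sigma_i$. At the output of the run,
\begin{equation}\label{eq:llr}
\log\frac{f(U')}{f(U)}=\sum_{i=1}^T\Big(\langle\xi_i,v_i(U')\rangle-\tfrac12\|v_i(U')\|^2\Big).
\end{equation}
For $j\in[s]$, the set $V_{i,j}:=\{v_i(U'):\dist(U,U')\le j\}$ is determined by $\xi_1,\dots,\xi_{i-1}$. By Lemma~\ref{lem:width}, its elements have norm at most $2^{-i}j\rho$, and $w(V_{i,j})\le15\Lambda^{3/2}2^{-i}j\rho\le2^{-i}j\eta/8$. Define
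\[
Y_j^\pm:=\sum_i\max_{v\in V_{i,j}}\pm\langle\xi_i,v\rangle,\qquad
X_j:=\sum_i\max_{v\in V_{i,j}}\Big(\langle\xi_i,v\rangle-\tfrac12\|v\|^2\Big)\le Y_j^+ .
\]
Let $J:=10\Gamma/\eta$. The assumption on $\rho$ gives $J\rho^2\le\eta/4$. Applying \eqref{eq:gauss} and \eqref{eq:wills} conditionally, one phase at a time, we obtain
\begin{align}
\E\exp\Big(\tfrac Jj\big(Y_j^\pm-\tfrac{\eta j}2\big)\Big)&\le\exp\Big(\tfrac{\eta J}8+\tfrac{J^2\rho^2}2-\tfrac{\eta J}2\Big)\le e^{-2\Gamma}&&\text{for }j\le J,\label{eq:near}\\
\E\exp\Big(X_j-\tfrac{\eta j}2\Big)&\le\exp\Big(\tfrac{\eta j}8-\tfrac{\eta j}2\Big)\le e^{-2\Gamma}&&\text{for }j>J.\label{eq:far}
\end{align}

For (P1), note that $(e^x-1)_+\le e^{tx}$ for all real $x$ and all $t\ge1$. By \eqref{eq:llr}, \eqref{eq:near} and \eqref{eq:far},
\[
\int\fup(U)=\E\,\frac{\fup(U)}{f(U)}\le1+\sum_{j=1}^s\E\big(e^{X_j-\eta j/2}-1\big)_+\le1+se^{-2\Gamma}\le1+\frac1N .
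\]

For (P2), by \eqref{eq:near} and a union bound, $Y_j^-\le\eta j/2$ for all $j\le J$, except with probability $se^{-2\Gamma}\le0.1$. On this event, if $\dist(U,U')=j\le J$, then \eqref{eq:llr} is at least $-\eta j/2-j^2\rho^2/2\ge-\eta j$.

For (P3), taking expectations in \eqref{eq:llr} shows that the outputs on two sets at distance one have KL divergence at most $\rho^2$. Reveal the elements $u_1,\dots,u_s$ of a uniform $U$ in random order. Given $u_1,\dots,u_{t-1}$, the laws of $U$ under two values of $u_t$ are related by the transposition of those values, which moves $U$ by distance at most one. By joint convexity of KL divergence, the conditional mutual information between $u_t$ and the output is at most $\rho^2$. The chain rule gives (P3).

\textbf{Accuracy Analysis.}
Put $\beta:=\sqrt d/(s\rho)$, let $\theta^*$ minimize the population loss, and let $\htheta$ be the answer. By the optimality of $\theta_1$, we have $\cL(\theta_1;\bz)-\cL(\theta^*;\bz)\le\lambda R^2/2$. In the strongly convex case, this difference is at most zero. By the optimality of $\theta_{i+1}$,
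\[
\E[\cL(\theta_{i+1};\bz)-\cL(\theta_i;\bz)]\le\tfrac12\lambda_{i+1}d\sigma_i^2=O(2^{-i}G^2\beta^2/\lambda).
\]
Finally, since $4^{-T}\le1/s$,
\[
\E[\cL(\htheta;\bz)-\cL(\theta_T;\bz)]\le G\sqrt d\,\sigma_T=O(4^{-T}G^2\beta/\lambda)=O\big(G^2(\beta^2+1/s)/\lambda\big).
\]
Summing these gives the claimed bound for $\E[\cL(\htheta;\bz)-\cL(\theta^*;\bz)]$.

To pass to the population loss, replace one item and keep the noise fixed. Proximal maps and projections are nonexpansive, so the first claim of Lemma~\ref{lem:width} shows that $\htheta$ moves by at most $\sum_i2G/(\lambda_is)\le3G/(\lambda s)$. Exchanging a training item with a fresh one \citep{BE02} then gives $\E[\cL(\htheta;\cD)-\cL(\htheta;\bz)]\le3G^2/(\lambda s)$. As $\E\,\cL(\theta^*;\bz)=\cL(\theta^*;\cD)$, the theorem follows.
\end{proof}

\subsection{Convex and Strongly Convex Losses}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
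The bound $\alpha=O(\Lambda^{2.5}\alpha^*)$ follows from $L=O(\Lambda d_\delta)$.

\textbf{Approximate DP.}
We first prove the theorem for every $\delta>0$ with $\log(N/\delta)$ in place of $L$. Take the parameters \eqref{eq:params}. For large $C$, the ratio $\eps n/\Gamma$ exceeds any desired constant, and in particular $n\ge4\kappa$. Set
\[
s:=\left\lfloor\min\Big\{\frac N4,\ \frac{c_0\eps^2n^2m}{2\Lambda\Gamma}\Big\}\right\rfloor,\qquad
\eta:=\frac{c_0\eps N}{\Lambda s},\qquad
\rho:=\min\left\{\frac{\eta}{120\sqrt{\Gamma+\Lambda^3}},\ \frac{\eps n\sqrt{c_0m}}{s\sqrt{2\Lambda}}\right\}.
\]
The second quantity in the definition of $s$ equals $\frac{c_0\eps N}{\Lambda}\cdot\frac{\eps n}{2\Gamma}$. So for large $C$ we have $s\ge c_0\eps N/\Lambda\ge1$, and hence $\eta\le1$. By Theorem~\ref{thm:phased}, $\Phased_{\rho,\lambda}$ is pool-stable with $M=s\rho^2$. Both conditions in \eqref{eq:cond} hold by construction. Furthermore,
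\[
\frac1{\sqrt s}=O\left(\frac1{\sqrt{nm}}+\frac{\sqrt{\Gamma\Lambda}}{\eps n\sqrt m}\right),\qquad
\frac{\sqrt d}{s\rho}=O\left(\frac{\Lambda\sqrt{d(\Gamma+\Lambda^3)}}{\eps nm}+\frac{\sqrt{d\Lambda}}{\eps n\sqrt m}\right),
\]
and both are $O(\alpha)$.

Run the mechanism of Theorem~\ref{thm:transfer} and return the answer associated with its output, or $\htheta_0$ if the output is $\perp$. Let $\Phi$ be the population suboptimality of this point divided by $RG$. By Theorems~\ref{thm:transfer} and~\ref{thm:phased}, the excess risk is
\[
O\big(\lambda R^2+G^2\alpha^2/\lambda+RG/N\big).
\]
Taking $\lambda=G\alpha/R$ gives $O(RG\alpha)$. In the strongly convex case, $\lambda=\mu$, the first term is absent, and $R\le2G/\mu$. This gives $O(G^2\alpha^2/\mu)$.

\textbf{Pure DP.}
When $L=d\Lambda$, we construct an $(\eps,0)$-DP mechanism by the standard device of rounding and mixing with the uniform distribution \citep[see, e.g.,][]{LWMW25}. Let $\mathcal C\subseteq\cK$ be an $(R/N)$-net of size at most $(3N)^d$, and put $\delta_0:=\eps/(3N)^{d+1}$. Since $1/\eps\le n$, we have $\log(N/\delta_0)=O(d\Lambda)$. So, after increasing $C$, the first part gives an $(\eps,\delta_0)$-DP mechanism with the required risk. Round its output to $\mathcal C$, and with probability $1/N$ replace the result by a uniform element of $\mathcal C$. This adds at most $2RG/N$ to the risk.

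Let $P_\bx(\theta)$ be the probability of $\theta$ after rounding, and let $u:=1/(N|\mathcal C|)$. Then $\delta_0\le(e^\eps-1)u$. For neighbors $\bx,\bx'$, the final output probabilities therefore satisfy
\[
(1-\tfrac1N)P_\bx(\theta)+u\le e^\eps(1-\tfrac1N)P_{\bx'}(\theta)+\delta_0+u\le e^\eps\big((1-\tfrac1N)P_{\bx'}(\theta)+u\big).\qedhere
\]
\end{proof}

\section{Discussion \& Open Problems}

Our result is information-theoretic. The mechanism enumerates sets of users and subsamples of items, and it integrates the resulting densities. The algorithms of \citet{AL24} and \citet{LLA24}, in contrast, run in polynomial time. We do not know whether the rate $\alpha^*$ can be attained in polynomial time for all $\delta$, even for mean estimation.

A factor $O(\log^{2.5}(nm))$ separates Theorems~\ref{thm:main} and~\ref{thm:lb} in the convex case. It comes from the union bound over deleted users, the width bound of Lemma~\ref{lem:width}, and, for pure DP, the net. It remains open whether any part of this factor is necessary.

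\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

Delete the elements one at a time. Let $W$ be the current set, so that $|W|\ge N/2$, and put $b:=s/|W|\le2s/N\le1/2$. Let $\nu$ be the distribution on $s$-subsets of $W$ that is proportional to $g$, and let $\nu_j:=\Pr_{U\sim\nu}[j\in U]$. Deleting $j$ multiplies $g[W]$ by
\[
\frac{g[W\setminus\{j\}]}{g[W]}=\frac{1-\nu_j}{1-b}=1+X_j,\qquad\text{where}\quad X_j:=\frac{b-\nu_j}{1-b}.
\]
Since $\sum_j\nu_j=s$, we have $\E_jX_j=0$ for uniform $j\in W$.

\paragraph{Size of the Increments.}
Take a uniform $s$-subset of $W$ containing $j$, and replace $j$ by a uniform element of $W$ outside that subset. The result is a uniform $s$-subset avoiding $j$. So the averages of $g$ over the two kinds of subsets are within a factor $e^\eta$ of each other. The ratio $\nu_j/b$ is the first average divided by a convex combination of the two. Hence $e^{-\eta}\le\nu_j/b\le e^\eta$, and
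\[
|X_j|\le2b(e^\eta-1)\le\frac{8s\eta}N\le\frac1{4|r|}.
\]

\paragraph{Variance of the Increments.}
The KL divergence of $\nu$ from the uniform distribution on $s$-subsets of $W$ is at most $H$. That uniform distribution is the product measure $\mathrm{Ber}(b)^W$ conditioned on size $s$. This is the most likely size, so it has probability at least $1/(N+1)\ge e^{-\Lambda}$. By superadditivity of KL divergence relative to a product measure,
\[
\sum_{j\in W}\KL\big(\mathrm{Ber}(\nu_j)\,\|\,\mathrm{Ber}(b)\big)\le\KL\big(\nu\,\|\,\mathrm{Ber}(b)^W\big)\le H+\Lambda\le2H .
\]
The $j$th summand is at least $(\nu_j-b)^2/(2\max\{\nu_j,b\})\ge(\nu_j-b)^2/(2eb)$. Therefore
\[
\E_jX_j^2\le\frac4{|W|}\sum_{j\in W}(\nu_j-b)^2\le\frac{16\,e\,bH}{|W|}\le\frac{64\,e\,sH}{N^2}.
\]

For $|r|\ge1$ and $|x|\le1/(4|r|)$, Taylor's theorem gives $(1+x)^r\le1+rx+3r^2x^2$. So $\E_j(1+X_j)^r\le\exp(600\,r^2sH/N^2)$, whatever the current set is. Multiplying over the $t$ deletions proves the lemma.\qed

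\section{On Lower Bounds for User-Level DP-SCO}\label{app:lb}

We prove Theorem~\ref{thm:lb}. The first term of $\alpha^*$ is classical. The second goes back to \citet{Levy21}, and the third is the item-level bound of \citet{SU16} for $nm$ items. We include a proof that covers our whole range of parameters.

\subsection{Preliminaries}

We use the fingerprinting identity for beta priors \citep{SU17}. For $b\ge1$, let $\chi\in[-1,1]^d$ have independent coordinates with density proportional to $(1-\chi_i^2)^{b-1}$. Given $\chi$, let $X_1,\dots,X_h\in\{\pm1\}^d$ be independent, each with independent coordinates and mean $\chi$. Let $\theta$ be any randomized function of $X_1,\dots,X_h$ with values in the unit ball. Then
\begin{equation}\label{eq:fp}
F:=\E\sum_{j=1}^h\langle\theta,X_j-\chi\rangle=2b\,\E\langle\theta,\chi\rangle,\qquad\qquad\E\|\chi\|\ge\frac{\sqrt d}{3\sqrt b}.
\end{equation}
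For the identity, note that $\E[\theta_i\sum_j(X_{j,i}-\chi_i)\mid\chi]=(1-\chi_i^2)\,\frac{\partial}{\partial\chi_i}\E[\theta_i\mid\chi]$, and integrate by parts. For the inequality, we have $\E\chi_i^2=1/(2b+1)$ and $\E\chi_i^4\le3(\E\chi_i^2)^2$. H\"older's inequality then gives $\E|\chi_i|\ge1/(3\sqrt b)$, and $\|\chi\|\ge\|\chi\|_1/\sqrt d$.

For the linear loss and a distribution with mean $v$, the suboptimality of $\theta$ is $\|v\|-\langle\theta,v\rangle$. Below, $\theta$ is the output of the private algorithm, and we bound its excess risk on average over a random distribution $\cD$.

\subsection{Convex Losses}

\paragraph{The First Two Terms.}
Take $h=N$, and let the items be $X_j/\sqrt d$. Cauchy--Schwarz gives $F\le\sqrt{Nd}$. For a second bound, let $Z$ be the part of the sum in \eqref{eq:fp} that belongs to one user. Let $Z'$ be the same expression with $\theta$ computed after resampling that user's items. Then $\E Z'=0$, $\E Z'^2\le m$, and $|Z|,|Z'|\le2m\sqrt d$. Applying DP to the tails of the positive and negative parts gives
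\[
\E Z\le(e^\eps-e^{-\eps})\tfrac{\sqrt m}2+4\delta m\sqrt d\le2\eps\sqrt m+4\delta m\sqrt d .
\]
So $F\le2\eps n\sqrt m+4\sqrt d$. Choose $\sqrt b:=3\min\{\sqrt N,\ 2\eps n\sqrt{m/d}+4\}$, so that $F\le\sqrt{bd}/3$. By \eqref{eq:fp}, the excess risk is
\[
\frac{\E\|\chi\|-F/(2b)}{\sqrt d}\ge\frac1{6\sqrt b}=\Omega\left(\frac1{\sqrt{nm}}+\min\Big\{1,\frac{\sqrt d}{\eps n\sqrt m}\Big\}\right).
\]
From now on we may assume $N\ge48$, since otherwise this bound is already $\Omega(1)$.

\paragraph{The Third Term.}
Let $c:=10^{-4}$. We may assume $c\,d_\delta\ge1$, since otherwise the third term of $\alpha^*$ is at most a constant times the second. Set
\begin{gather*}
k:=\min\Big\{N,\frac{c\,d_\delta}\eps\Big\}\ge1,\qquad
\zeta:=4\sqrt{\frac{c\,d_\delta}d}+\frac2N\le\frac1{12},\\
h:=\Big\lfloor\min\Big\{\frac Nk,\frac1{72\zeta^2}\Big\}\Big\rfloor\ge1,\qquad
\sqrt b:=\max\{1,6h\zeta\}.
\end{gather*}
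Let $\cD$ give mass $k/N$ to each of $X_1/\sqrt d,\dots,X_h/\sqrt d$, and the remaining mass to the origin.

Fix $j$, and condition on $\chi$ and on which atom each item is drawn from. Let $B$ be the number of items drawn from the $j$th atom. Resampling $X_j$ changes at most $B$ users and makes the output independent of the original $X_j$. Group privacy and Hoeffding's inequality therefore bound the conditional probability of $\langle\theta,X_j-\chi\rangle>t$ by $e^{\eps B}(e^{-t^2/2}+N\delta)$, for $t\ge0$. Since $B$ is binomial with mean $k$, we have $\E e^{\eps B}\le e^{2\eps k}$. Also, $e^{2\eps k}N\delta\le N\sqrt\delta\le1/N$. Hence
\[
\E\langle\theta,X_j-\chi\rangle\le\int_0^{2\sqrt d}\Big(\min\{1,e^{2\eps k-t^2/2}\}+\frac1N\Big)\,dt\le2\sqrt{\eps k}+2+\frac{2\sqrt d}N\le\zeta\sqrt d .
\]
So $F\le h\zeta\sqrt d$. By \eqref{eq:fp}, $\E\langle\theta,\sum_jX_j\rangle=F\cdot(1+h/(2b))$. By Jensen's inequality, $\E\|\sum_jX_j\|\ge h\,\E\|\chi\|$. The excess risk is thus at least
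\[
\frac{hk}{N\sqrt b}\Big(\frac13-\zeta\sqrt b-\frac{h\zeta}{2\sqrt b}\Big)\ge\frac{hk}{6N\sqrt b}
=\Omega\Big(\min\Big\{1,\frac k{N\zeta}\Big\}\Big)
=\Omega\Big(\min\Big\{1,\frac{\sqrt{d\,d_\delta}}{\eps N}\Big\}\Big).
\]

\paragraph{The Number of Users.}
Suppose that $\eps n\le d_\delta/16$. Let $\cD$ be the point mass at $X/\sqrt d$, where $X$ is uniform in $\{\pm1\}^d$. Comparing with the all-zero dataset, group privacy and Hoeffding's inequality give
\[
\Pr\big[\langle\theta,X\rangle>\sqrt d/2\big]\le e^{\eps n}\big(e^{-d/8}+n\delta\big)\le e^{-1/16}+N\delta^{15/16}<0.95 .
\]
So the excess risk is at least $1/40$.

\subsection{Strongly Convex Losses}

For the squared loss, the suboptimality of $\theta$ is $\frac12\|\theta-v\|^2$, where $v$ is the mean of $\cD$. Let $u:=\theta/\|\theta\|$, with $u:=0$ if $\theta=0$. Then $\|v\|-\langle u,v\rangle\le2\|\theta-v\|$. So a private algorithm with excess risk $A$ for the squared loss yields one with excess risk at most $2\sqrt{2A}$ for the linear loss. The bounds above give $A=\Omega(\alpha_0^2)$, which completes the proof of Theorem~\ref{thm:lb}.\qed

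\end{document}
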